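\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\PM}{\mathrm{P}_{\mathrm{perfect\ matching}}}
\newcommand{\nnegrk}{\mathop{\mathrm{rank}_+}}
\newcommand{\xc}{\mathop{\mathrm{xc}}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}

\title{Extended formulations, variance, and the $2^{n/2}$ barrier for matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Faenza, Fiorini, Grappe and Tiwary showed that the logarithm of the extension complexity of a polytope is, up to rounding, the number of bits needed to compute its slack matrix in expectation. For the perfect matching polytope of $K^n$ they gave a protocol with $(1/2+o(1))n$ bits, and they proved that protocols of small variance need $\Omega(n)$ bits. Rothvoss later removed the condition on the variance, but the exponent $1/2$ has not been improved. We prove that it is not optimal: for an absolute constant $\gamma>0$, both the perfect matching polytope and the matching polytope of $K^n$ have extended formulations of size $2^{(1/2-\gamma)n}$. We also make the lower bound for small variance sharp. The optimal number of bits is $n-O(\log n)$ for variance zero, and $(1/2+o(1))n$ when the variance tends to zero slowly enough. Thus $2^{n/2}$ is exactly the limit of low-variance protocols, and allowing more variance saves an exponential factor in size.
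\end{abstract}

\section{Introduction}

The \emph{extension complexity} $\xc(P)$ of a polytope $P$ is the least number of facets of a polyhedron that projects onto $P$. Yannakakis~\cite{Yannakakis} proved that it equals the nonnegative rank of the slack matrix of $P$. Faenza, Fiorini, Grappe and Tiwary~\cite{FFGT} proved that $\lceil\lg\xc(P)\rceil$ is the least complexity of a private-coin protocol with nonnegative outputs that computes the slack matrix in expectation. (We write $\lg$ for the logarithm in base $2$.) They then asked how much randomness such a protocol needs, and measured this by its \emph{normalized variance}.

One of their two main test cases is the perfect matching polytope of the complete graph $K^n$. Let $c_\sigma(n)$ be the least complexity of a protocol of normalized variance at most $\sigma^2$ for the odd-set part of its slack matrix, and let $c_\infty(n)$ be the least complexity when the variance is unrestricted. The bounds in~\cite{FFGT} are
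\begin{equation}\label{eq:old}
c_\sigma(n)=\Omega\big((1-\sigma^2)n\big)
\qquad\text{and}\qquad
c_\infty(n)\le (1/2+o(1))\,n .
\end{equation}
The upper bound, which is implicit in Kaibel, Pashkovich and Theis~\cite{KPT}, comes from covering all perfect matchings by about $2^{n/2}$ bipartite graphs.

Rothvoss~\cite{Rothvoss} proved that $c_\infty(n)=\Omega(n)$. His theorem has been extended to approximate formulations~\cite{BraunPokutta} and recently to semidefinite ones~\cite{OpenAI}. After his work it was no longer clear that variance plays any role for this polytope. On the other side, the best upper bound has remained $\mathrm{poly}(n)\,2^{n/2}$; see~\cite{Rothvoss,Szusterman}. For the polytope of all matchings of $K^n$, the best bound that we have found in the literature is $\mathrm{poly}(n)\,1.5^n$, obtained by Szusterman~\cite{Szusterman} in 2026 with the same framework of protocols.

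\paragraph{Our contribution} The characterization of $\xc(P)$ in~\cite{FFGT} is an identity, and we use it as it stands. We improve both of the bounds in~\eqref{eq:old}.

\begin{itemize}
\item We break the $2^{n/2}$ barrier. There is an absolute constant $\gamma>0$ such that, for large $n$, the perfect matching polytope and the matching polytope of every $n$-vertex graph have extension complexity at most $2^{(1/2-\gamma)n}$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:xc}). These formulations are exact.

\item We determine the leading constant for small variance. We have $c_0(n)=n-O(\log n)$, and $c_\sigma(n)=(1/2+o(1))n$ whenever $\sigma\to0$ and $\sigma\ge n^{-1/3}$ (Theorem~\ref{thm:variance}).

\item It follows that variance does matter. For a small enough absolute constant $\sigma_0$, we have $c_{\sigma_0}(n)-c_\infty(n)=\Omega(n)$ (Corollary~\ref{cor:gap}).
\end{itemize}

The constant $\gamma$ given by our proof is extremely small, and we do not determine the true exponent. What the proof shows is that the exponent is not $1/2$.

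Several ingredients come from elsewhere. Grouping the vertices in pairs, so that $n/2$ bits replace $n$, is the idea behind Bj\"orklund's algorithm for counting perfect matchings~\cite{Bjorklund}. Covering all matchings by few random structures follows~\cite{KPT,FFGT}. Lemma~\ref{lem:noise} is a sampling argument in the style of Wyner's soft covering~\cite{Wyner} and Newman's removal of public coins~\cite{Newman}. Sampling of this kind yields only approximate identities, and our main task is to make them exact. The lower bound for small variance uses the direct-sum method for information complexity~\cite{BJKS,BBCR}.

Section~\ref{sec:prelim} collects the definitions. Section~\ref{sec:upper} constructs the factorization, and Section~\ref{sec:variance} treats small variance. These two sections can be read independently.

\section{Preliminary definitions and results}\label{sec:prelim}

\subsection{Polytopes and factorizations}

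Let $n=2m$. For $U\subseteq[n]$, let $\delta(U)$ be the set of edges of $K^n$ with exactly one end in $U$, and let $E[U]$ be the set of edges with both ends in $U$. For an odd set $U$ and a perfect matching $M$, the number $|\delta(U)\cap M|$ is odd. We put
\[
S_n(U,M)=|\delta(U)\cap M|-1,
\]
and we call the edges of $\delta(U)\cap M$ \emph{cut edges}.

The \emph{nonnegative rank} $\nnegrk(S)$ is the least number of nonnegative rank-one matrices with sum $S$. It is subadditive, and it is submultiplicative under entrywise products. By Edmonds' theorem~\cite{Edmonds}, the polytope $\PM(K^n)$ is defined by the degree equations, nonnegativity, and the inequalities $x(\delta(U))\ge1$ for odd $U$. The slacks of these last inequalities are the entries of $S_n$. Hence Yannakakis' theorem~\cite{Yannakakis} gives
\begin{equation}\label{eq:xc}
\xc(\PM(K^n))\le\nnegrk(S_n)+n^2 .
\end{equation}

\subsection{Protocols and normalized variance}

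We use the model of~\cite{FFGT}. Alice holds a row index and Bob holds a column index. A protocol is a binary tree, and its \emph{complexity} is the height of the tree. Each node belongs to one player. At an internal node, that player uses private coins to move to a child or to stop with output $0$. At a leaf, that player outputs a nonnegative number that depends on the leaf and on his or her input. The protocol \emph{computes $S$ in expectation} if on every input the mean of the output $\xi$ is the corresponding entry of $S$. Its \emph{normalized variance} is the maximum of $\mathrm{Var}(\xi)/(\E\xi)^2$ over the nonzero entries of $S$. The quantities $c_\sigma(n)$ and $c_\infty(n)$ refer to $S=S_n$. By~\cite[Theorem~2]{FFGT},
\[
c_\infty(n)=\lceil\lg\nnegrk(S_n)\rceil .
\]

\subsection{Functions on the cube}

For $y\in\F^d$, let $|y|$ be its Hamming weight. For $A,Y\subseteq[d]$, let $y_A=\prod_{a\in A}y_a\in\{0,1\}$ and $\chi_Y(y)=\prod_{a\in Y}(1-2y_a)$, both viewed as real numbers. Every $h:\F^d\to\R$ has a Fourier expansion $h=\sum_Y\hat h(Y)\chi_Y$. We use the norm
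\[
\|h\|=\sum_Y|\hat h(Y)| .
\]
It bounds $\max|h|$, it is submultiplicative, and it is invariant under translations of $\F^d$. Also $\|y_A\|=1$. For $0\le x\le1$, the Fourier coefficients of $x^{|y|}$ form the probability distribution in which each $a$ belongs to $Y$ independently with probability $(1-x)/2$.

Let $X_a$ be the operator that flips coordinate $a$. For a probability vector $w$, the operator $W=\sum_aw_aX_a$ is one step of a random walk on the cube.

\begin{lemma}\label{lem:remainder}
Let $j\ge1$. Every $h:\F^d\to\R$ can be written as $h=h^{<j}+h^{\ge j}$, where $h^{<j}$ is a polynomial of degree less than $j$ and
\[
h^{\ge j}=(-2)^j\sum_Y\hat h(Y)\sum_{T\subseteq Y,\ |T|=j}y_T\,\chi_{\{a\in Y:\ a<\min T\}} .
\]
In particular, $|h^{\ge j}(y)|\le2^j\|h\|\binom{|y|}{j}$ and $\|h^{\ge j}\|\le2^j\|h\|\binom dj$.
\end{lemma}
\begin{proof}
Expand $\chi_Y=\sum_{A\subseteq Y}(-2)^{|A|}y_A$, and group the sets $A$ with $|A|\ge j$ according to the set $T$ of their $j$ largest elements.
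\end{proof}

\section{A factorization of size below $2^{n/2}$}\label{sec:upper}

\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma>0$ such that $\nnegrk(S_n)\le2^{(1/2-\gamma)n}$ for all large even $n$.
\end{theorem}

Here is the plan. Bob divides his matching into $d$ groups of bounded size. Let $y\in\F^d$ record which groups contain an odd number of cut edges. Then $|y|$ is odd, and it suffices to compute $|y|-1$. Bob can learn $y$ from $n/2+O(d)$ bits. If Alice is allowed to get a few of these bits wrong, she saves a large multiple of $d$ bits, and Bob learns $y$ up to a short random walk.

From this noisy information the players can approximate the functions $y_A\,x^{|y|}$ with $|A|\ge2$. These functions vanish at $y=0$, whereas $|y|-1$ does not. The point $y=0$ is never an input, but it matters, because we can repair an error only if it is small on the whole cube. We therefore add one more function. It is nonnegative on all inputs, but it equals $-1$ at $y=0$. This is possible because a walk of even length preserves parity. The remaining error is tiny, and it is absorbed exactly by the term $|y|(|y|-1)/d$.

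\subsection{The constants}

We fix the following constants, in this order. For $0<\varepsilon<1$ write $\lambda(\varepsilon)=2^{\lceil110/\varepsilon\rceil+1}$. Put
\[
r=10^{-4},\qquad\rho=1-r,\qquad\mu=r^3/1600,\qquad\lambda_1=\lambda(\mu/2).
\]
Given $\kappa>0$ and $d$, put
\[
t_1=\lfloor\mu d\rfloor,\qquad t=2\lfloor\kappa d/2\rfloor,\qquad\Gamma=r^{-6t}\sum_{i\le6t}\binom di .
\]
Choose the constant $\kappa\le r/100$ so small that, for all large $d$,
\begin{equation}\label{eq:kappa}
\Gamma\le e^{\mu d/2}
\qquad\text{and}\qquad
\sum_{i\le18\lambda_1t}\binom{3\lambda_1d/2}{i}2^i\le2^d .
\end{equation}
This is possible because both left-hand sides are at most $2^{\theta d}$, where $\theta\to0$ as $\kappa\to0$. Finally, put
\[
\lambda_2=\lambda(\kappa/13),\qquad L=\lceil64(\lambda_1+\lambda_2+10)/r^2\rceil .
\]
Until the end of the proof of Theorem~\ref{thm:main}, we assume that $m=Ld$ and that $d$ is large in terms of these constants. We write $N=m+d$.

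\subsection{Layouts}

A \emph{layout} is a partition of $[n]$ into $N$ \emph{cells}, together with two sets of cells $R_1,R_2$ such that $\lambda_id/2\le|R_i|\le3\lambda_id/2$. Each cell has one or two vertices. A perfect matching $M$ \emph{fits} the layout if $[n]$ has a partition into sets $V_1,\dots,V_d$, called \emph{arcs}, with the following properties. Each arc is a union of edges of $M$. It is also a union of at most $2L$ cells, of which at most $3\lambda_i$ belong to $R_i$, for $i=1,2$.

\begin{lemma}\label{lem:layout}
There is a family of at most $16^d$ layouts such that every perfect matching fits one of them.
\end{lemma}
\begin{proof}
Choose a uniformly random partition of $[n]$ into $m$ pairs. Split each pair into two singletons with probability $1/L$. Put each unsplit pair in $R_i$ with probability $\lambda_i/(L-1)$, for $i=1,2$. All these choices are independent.

Fix $M$. The pairs and the edges of $M$ form a Hamiltonian cycle with probability
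\begin{equation}\label{eq:ham}
\prod_{i=2}^m\frac{2i-2}{2i-1}\ge\prod_{i=2}^m\frac{i-1}{i}=\frac1m .
\end{equation}
In that case, divide the pairs into $d$ runs of $L$ consecutive pairs along the cycle. A run contains exactly one split pair with probability $(1-1/L)^{L-1}\ge1/e$. Given this, it contains between $\lambda_i/2$ and $3\lambda_i/2$ members of $R_i$ with probability at least $1-4/\lambda_i\ge1/2$, by Chebyshev's inequality. So all runs have all these properties with probability at least $(4e)^{-d}$.

When they do, we have a layout, and deleting the split pairs from the cycle leaves $d$ paths. Each path begins and ends with an edge of $M$, and it consists of two singletons and of unsplit pairs from at most two runs. The vertex sets of these paths are therefore valid arcs.

There are fewer than $n^n$ perfect matchings. Hence, with positive probability, $\lceil m(4e)^dn\ln n\rceil\le16^d$ independent trials serve all of them.
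\end{proof}

From now on we fix one layout, we consider only the matchings that fit it, and we fix arcs for each of them. Let $z=z(U)\in\F^N$ list the parities of $U$ on the cells. Let $\zeta=\zeta(U)$ be the restriction of $z$ to $R_1\cup R_2$. The matching $M$ determines the linear map $\pi:\F^N\to\F^d$ that sums the coordinates in each arc. Put
\[
y(U,M)=\pi(z(U)).
\]
Its $a$th coordinate is the parity of $|U\cap V_a|$, which is also the parity of the number of cut edges in $V_a$. In particular $|y(U,M)|$ is odd.

A \emph{scheme} $F$ assigns to each pair $(M,\zeta)$ a function $F_{M,\zeta}:\F^d\to\R$. We omit the subscripts, and statements about the values or the norm of a scheme are meant for every $(M,\zeta)$. The \emph{matrix} of $F$ has the entries $F_{M,\zeta(U)}(y(U,M))$, with $U$ odd. We call $F$ \emph{cheap} if this matrix is nonnegative and has nonnegative rank at most $n^{O(1)}2^{N-19d}$. Note that a cheap scheme may take negative values at points of even weight.

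Call $Y\subseteq[d]$ \emph{light} if the arcs in $Y$ contain at most $(1/2-r/4)N$ cells in total. Let $\cL_i$ be the span of the characters $\chi_Y$ such that $Y$ becomes light after removing at most $i$ elements. These spaces depend on $M$. They are invariant under translations, and multiplication by a polynomial of degree $j$ maps $\cL_i$ into $\cL_{i+j}$.

\subsection{Absorbing small errors}

\begin{lemma}\label{lem:absorb}
Let $\Delta$ be a scheme such that $\Delta\in\cL_{6t}$, $\|\Delta\|\le1/(2d)$, and $\Delta(y)=0$ whenever $|y|\le1$. Then $\Delta+|y|(|y|-1)/d$ is cheap.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:remainder} with $j=2$. The affine function $\Delta^{<2}$ agrees with $\Delta$ for $|y|\le1$, so it is zero. Thus $\Delta$ is a linear combination of functions $y_ay_b\chi_Y$ with $a<b$ and $\chi_Y\in\cL_{6t}$. For each pair $a<b$, the absolute values of the coefficients sum to at most $4\|\Delta\|\le2/d$. Since $|y|(|y|-1)/d=(2/d)\sum_{a<b}y_ay_b$, the scheme in the statement is a nonnegative combination of the functions $y_ay_b(1\pm\chi_Y)$. The coefficients depend only on $M$ and $\zeta$.

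The arcs of each such $Y$ contain at most $(1/2-r/4)N+12tL\le(1/2-r/8)N$ cells. Therefore every column of the matrix is a nonnegative combination of the functions
\[
U\mapsto\one[\zeta(U)=\zeta_0]\cdot\one\big[|U\cap V|\text{ and }|U\cap V'|\text{ are odd}\big]\cdot\big(1\pm(-1)^{|U\cap Z|}\big).
\]
Here $V$ and $V'$ have at most $4L$ vertices, and $Z$ is a union of at most $(1/2-r/8)N$ cells. By Hoeffding's inequality there are at most $2^Ne^{-r^2N/32}$ choices of $Z$. There are at most $2^{2(\lambda_1+\lambda_2)d}$ choices of $\zeta_0$, and $n^{O(1)}$ choices of $V,V'$. By the choice of $L$, the total is at most $n^{O(1)}2^{N-20d}$.
\end{proof}

\subsection{Saving bits with noise}

For $i=1,2$, let $W_i=\sum_aw_aX_a$, where $w_a$ is the fraction of $R_i$ that lies in arc $a$. These operators depend on $M$, and in both cases $w_a\le6/d$.

\begin{lemma}\label{lem:noise}
Let $i=1$ and $j=t_1$, or let $i=2$ and $t/12\le j\le t$. Alice can choose a random vector $\eta\in\F^N$, whose law depends only on $\zeta$, with the following properties.
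\begin{enumerate}
\item[(a)] The vector $\eta$ is a sum of $j$ unit vectors indexed by $R_i$, with repetitions allowed.
\item[(b)] The \emph{message} $z'=z+\eta$ lies in a fixed set of size at most $2^{N-20d+1}$.
\item[(c)] For every $M$, the operator $(\widetilde W_{i,j}\,g)(y)=\E\,g(y+\pi(\eta))$ satisfies $\|\widetilde W_{i,j}\,g-W_i^jg\|\le2^{-2d}\|g\|$ for all $g$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $R=R_i$. In both cases $\lambda_i=\lambda(\varepsilon)$ for some $\varepsilon$ with $\varepsilon d\le j$. Let $q$ be the law of a sum of $j$ independent uniform unit vectors in $\F^R$, and put $u=\lfloor\varepsilon d/2\rfloor$. Let $\tau_c$, for $c\in R$, be independent uniform signs. By Fourier inversion and the usual bound on the moments of a sum of signs,
\[
\max q\le\E\Big(\frac1{|R|}\sum_{c\in R}\tau_c\Big)^{2u}\le\Big(\frac{2u}{|R|}\Big)^u\le\Big(\frac2{\lambda_i}\Big)^u\le2^{-50d}.
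\]

Form $\mathcal C\subseteq\F^R$ by including each point independently with probability $p=2^{-20d}$. Consider a vector $z_R\in\F^R$, an assignment of the cells of $R$ to $d$ arcs with its summation map $\pi$, and a vector $v\in\F^d$. The quantity
\[
Q(v)=p^{-1}\sum_{\eta:\ \pi(\eta)=v}q(\eta)\,\one[z_R+\eta\in\mathcal C]
\]
has mean $q(\pi^{-1}(v))$. The squares of the ranges of its summands add up to at most $p^{-2}\max q\le2^{-10d}$. By Hoeffding's inequality, it deviates from its mean by more than $2^{-4d}$ with probability at most $2\exp(-2^{2d+1})$. There are only $2^{O(d\log d)}$ triples $(z_R,\pi,v)$. So we can fix $\mathcal C$ such that no such deviation occurs and $|\mathcal C|\le2p\,2^{|R|}$.

Alice draws $\eta$ from $q$ conditioned on $z_R+\eta\in\mathcal C$, where $z_R$ is the restriction of $z$ to $R$. This gives (a) and (b). The law of $\pi(\eta)$ is $Q/\sum_vQ(v)$. Its $\ell_1$-distance from the law of a $j$-step walk under $W_i$ is at most $2\cdot2^d2^{-4d}\le2^{-2d}$. Translation invariance of the norm now gives (c).
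\end{proof}

The operator $\widetilde W_{i,j}$ depends on $(M,\zeta)$ and preserves each space $\cL_k$. If $g$ depends only on $M$, then the matrix of the scheme $\widetilde W_{i,j}\,g$ has the entries
\begin{equation}\label{eq:message}
\sum_{z'}\Pr[z'\mid U]\;g(\pi(z')) .
\end{equation}
The first factor depends only on $U$, and the second only on $M$.

\subsection{Computing exponentials through the noise}

We first show that the noise can be undone, with nonnegative outputs, for the functions $x^{|y|}$.

\begin{lemma}\label{lem:powers}
Let $r\le x\le1$. The Fourier coefficients of $x^{|y|}$ on the sets that are not light sum to at most $e^{-r^2d/48}$. Moreover, there is a nonnegative function $g_x\in\cL_0$, depending only on $M$ and continuously on $x$, such that
\[
\|g_x\|\le2^d\qquad\text{and}\qquad\big\|W_1^{t_1}g_x-x^{|y|}\big\|\le e^{-\mu d}.
\]
\end{lemma}
\begin{proof}
Draw $Y$ from the Fourier coefficients of $x^{|y|}$. Put $\tau_a=-1$ if $a\in Y$ and $\tau_a=1$ otherwise. These signs are independent and have mean $x\ge r$. For any probability vector $v$ with entries at most $6/d$, Hoeffding's inequality gives
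\begin{equation}\label{eq:hoeffding}
\Pr\Big[\sum_av_a\tau_a<r/2\Big]\le e^{-r^2d/48}.
\end{equation}
If $v_a$ is the fraction of all cells that lie in arc $a$, then the event in~\eqref{eq:hoeffding} says that $Y$ is not light. This proves the first assertion.

We have $W_1\chi_Y=\omega\chi_Y$, where $\omega=\omega(Y)=\sum_aw_a\tau_a\in[-1,1]$. We invert $W_1^{t_1}$ approximately by a truncated Gamma integral. Put $s_0=r^2d/200$ and
\[
G=\int_0^{s_0}\frac{s^{t_1-1}}{(t_1-1)!}\;e^{-sW_1}x^{|y|}\,ds .
\]
The function $e^{-sW_1}x^{|y|}$ is a product of one factor for each coordinate. With $u=sw_a$, the factor for coordinate $a$ takes the values $\cosh u-x\sinh u$ and $x\cosh u-\sinh u$. Both are nonnegative, since $u\le6s_0/d\le r\le x$. Hence $G\ge0$.

The Fourier coefficient of $G$ at $Y$ is that of $x^{|y|}$ multiplied by
\[
I(\omega)=\int_0^{s_0}\frac{s^{t_1-1}e^{-s\omega}}{(t_1-1)!}\,ds\le e^{s_0}\frac{s_0^{t_1}}{t_1!}\le e^{2s_0}.
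\]
If $\omega\ge r/2$, then $1-\omega^{t_1}I(\omega)$ is the probability that a sum of $t_1$ independent standard exponential variables exceeds $s_0\omega$. By Markov's inequality for the exponential moment at $1/2$, this probability is at most $2^{t_1}e^{-s_0r/4}\le e^{-1.3\mu d}$. Applying~\eqref{eq:hoeffding} with $v=w$ to the other sets $Y$, we get
\[
\big\|W_1^{t_1}G-x^{|y|}\big\|\le e^{-1.3\mu d}+(1+e^{2s_0})e^{-r^2d/48}\le e^{-1.3\mu d}+2e^{-r^2d/100}.
\]

Let $h$ be the part of the Fourier expansion of $G$ on the sets that are not light. Then $\|h\|\le e^{2s_0}e^{-r^2d/48}\le e^{-r^2d/100}$. The function $g_x=G-h+\|h\|$ belongs to $\cL_0$ and satisfies $g_x\ge G\ge0$, $\|g_x-G\|\le2\|h\|$ and $\|g_x\|\le2e^{2s_0}$. The lemma follows for large $d$.
\end{proof}

\subsection{A cheap scheme that is negative at the origin}

We need a second basis for the functions on the cube. For $A\subseteq[d]$, let
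\[
B_A(y)=(\rho/r)^{|A|}\,y_A\,r^{|y|} .
\]
This is the probability of obtaining exactly $A$ when each element of the support of $y$ is kept independently with probability $\rho$. Put
\[
b_i(k)=\binom ki\rho^ir^{k-i},\qquad\text{so that}\qquad\sum_{|A|=i}B_A(y)=b_i(|y|).
\]
Every function $f$ has a unique expansion $f=\sum_Af^\flat(A)B_A$, and
\begin{equation}\label{eq:flat}
f^\flat(A)=\rho^{-|A|}\sum_{T\subseteq A}(-r)^{|A\setminus T|}f(\one_T).
\end{equation}
This is immediate for $d=1$, and the general case follows by taking products.

Let $\cV_j$ be the span of the $B_A$ with $|A|\le j$. Equivalently, $\cV_j$ consists of the polynomials of degree at most $j$ multiplied by $r^{|y|}$. Flipping coordinate $a$ multiplies $r^{|y|}$ by an affine function of $y_a$. Hence $X_a\cV_j\subseteq\cV_{j+1}$.

Let $W_0=\frac1d\sum_aX_a$ be the uniform walk. Recall that $t$ is even.

\begin{lemma}\label{lem:radial}
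There is a function $g=r^{|y|}P$, where $P$ is a polynomial of degree at most $4t$ with $\|P\|\le\Gamma$, that has the following properties.
\begin{enumerate}
\item[(a)] $g(y)=-1$ if $|y|\le t$ is even, and $g(y)=0$ if $|y|\le t+1$ is odd.
\item[(b)] $g(y)\ge0$ whenever $|y|$ is odd.
\item[(c)] $|g|\le e^{t/500}$ and $\big|W_0^tg+\one[y=0]\big|\le2^{1-t}$ everywhere.
\end{enumerate}
\end{lemma}
\begin{proof}
All functions in this proof depend only on the weight $k=|y|$. On such functions,
\[
(W_0\varphi)(k)=\frac kd\,\varphi(k-1)+\Big(1-\frac kd\Big)\varphi(k+1).
\]
Put $K=4t$. We define functions $\varphi_0,\dots,\varphi_t$ on $\{0,\dots,K\}$, where $\varphi_j$ is supported on the integers of the same parity as $j$. Let $\varphi_0=\one[k=0]$. Given $\varphi_j$, set $\varphi_{j+1}(0)=1$ if $j+1$ is even, and for $k<K$ with $k\equiv j\pmod2$ set
\[
\varphi_{j+1}(k+1)=\frac{\varphi_j(k)-(k/d)\,\varphi_{j+1}(k-1)}{1-k/d}.
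\]
Then $W_0\varphi_{j+1}=\varphi_j$ at all weights below $K$. By induction, $\varphi_j(k)=1$ whenever $k\le j$ and $k\equiv j\pmod 2$.

Let $\theta=K/d\le4\kappa$ and $C=1/(1-17\theta)\le e^{1/500}$. For $u\in\{1,4\}$ we claim that $|\varphi_j(k)|\le C^ju^{j-k}$. This holds for $j=0$ and for $k=0$. The inductive step follows from the recurrence and from the inequality $1+\theta Cu^2\le C(1-\theta)$. Thus
\begin{equation}\label{eq:phi}
|\varphi_t(k)|\le e^{t/500}\min\{1,4^{t-k}\}.
\end{equation}

Expand $-\varphi_t(k)=\sum_{i<K}c_ib_i(k)$ for $k<K$. By~\eqref{eq:flat} and~\eqref{eq:phi},
\[
|c_i|\le e^{t/500}4^t\Big(\frac{r+1/4}{\rho}\Big)^i\le5^t2^{-i}.
\]
Define, at all weights,
\[
g=\sum_{i<K}c_ib_i+2^{-t}b_K .
\]
Then $g=r^{|y|}P$ with $\deg P\le4t$ and $\|P\|\le5^tr^{-4t}\sum_{i\le4t}\binom di\le\Gamma$. Also $g=-\varphi_t$ at the weights below $K$, which gives (a).

For $k\ge K$ we have $b_{K-j}(k)\le b_K(k)\,(Kr/\rho)^j/j!$. Therefore
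\[
\sum_{i<K}|c_i|\,b_i(k)\le5^t2^{-K}e^{2Kr/\rho}\,b_K(k)\le2^{-t}b_K(k).
\]
So $0\le g(k)\le2^{1-t}$ for $k\ge K$. This gives (b), and together with~\eqref{eq:phi} it gives the first bound in (c).

A walk of $t$ steps that starts at weight less than $3t$ stays at weights below $K$. For these starting points, $W_0^tg=-\varphi_0$. A walk that starts at weight at least $3t$ ends at weight at least $2t$, where $|g|\le2^{1-t}$. This gives the second bound in (c).
\end{proof}

\begin{lemma}\label{lem:negative}
There are a cheap scheme $F\in\cL_{4t}$ and a function $f\in\cV_{5t}$, the latter depending only on $M$, such that:
\begin{enumerate}
\item[(a)] $F(y)=f(y)=|y|-1$ whenever $|y|\le1$;
\item[(b)] $\big|f+\one[y=0]\big|\le e^{-t/100}$ everywhere;
\item[(c)] $\|F-f\|\le e^{-\mu d}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The arcs may contain different numbers of cells of $R_2$, so Bob adds noise of his own to make the walk uniform. Since $w_a\le6/d$, the operator $W'=(6W_0-W_2)/5$ is again one step of a random walk, and $W_0=\frac16W_2+\frac56W'$. These operators commute. Hence $W_0^t=\E\,[W_2^j(W')^{t-j}]$, where $j$ is binomial with parameters $t$ and $1/6$. By Hoeffding's inequality, $\Pr[j<t/12]\le e^{-t/72}$.

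Write $\E^*$ for the expectation over $j$ conditioned on $j\ge t/12$. With $g$ from Lemma~\ref{lem:radial}, define
\[
f=\E^*\big[W_2^j(W')^{t-j}g\big].
\]
Since $g\in\cV_{4t}$, we have $f\in\cV_{5t}$. By Lemma~\ref{lem:radial}(c),
\[
\big|f+\one[y=0]\big|\le2^{1-t}+2e^{-t/72}e^{t/500}\le e^{-t/100},
\]
which is (b).

Next we move $g$ into $\cL_{4t}$, without decreasing it and without changing it near the origin. Let $h$ be the product of $P$ with the part of the Fourier expansion of $r^{|y|}$ on the sets that are not light. Then $g-h\in\cL_{4t}$, and $\|h\|\le\Gamma e^{-r^2d/48}$ by Lemma~\ref{lem:powers}. In the notation of Lemma~\ref{lem:remainder}, put
\[
\tilde g=g-h^{\ge t+2}+2^{t+2}\|h\|\binom{|y|}{t+2}.
\]
This function differs from $g-h$ by a polynomial of degree at most $t+2$, so $\tilde g\in\cL_{4t}$. By Lemma~\ref{lem:remainder}, we have $\tilde g\ge g$ everywhere, $\tilde g=g$ for $|y|\le t+1$, and
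\[
\|\tilde g-g\|\le2^{t+3}\binom d{t+2}\|h\|\le\Gamma^2e^{-r^2d/48}.
\]

Define the scheme
\[
F=\E^*\big[\widetilde W_{2,j}\,(W')^{t-j}\tilde g\big]\in\cL_{4t}.
\]
Both $F(y)$ and $f(y)$ are averages, of $\tilde g$ and of $g$ respectively, over points obtained from $y$ by exactly $t$ flips. If $y=0$, these points have even weight at most $t$. If $|y|=1$, they have odd weight at most $t+1$. So (a) follows from Lemma~\ref{lem:radial}(a). We stress that (a) holds exactly, for every $M$ and $\zeta$.

By Lemma~\ref{lem:noise}(c) and~\eqref{eq:kappa},
\[
\|F-f\|\le\|\tilde g-g\|+2^{-2d}\|g\|\le\Gamma^2e^{-r^2d/48}+2^{-2d}\Gamma\le e^{-\mu d},
\]
which is (c).

It remains to see that $F$ is cheap. Fix $j$, and let $z'$ be a message that has positive probability for some odd $U$. Then $|z'|\equiv1+j\pmod2$, and $\pi(z')$ has the same parity for every $M$. Hence $((W')^{t-j}\tilde g)(\pi(z'))$ is an average of values of $\tilde g$ at points of odd weight, and these values are nonnegative. So~\eqref{eq:message} is a nonnegative factorization with at most $2^{N-20d+1}$ terms. We sum over the at most $t$ values of $j$.
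\end{proof}

After subtracting $f$, what is left of $|y|-1$ is a nonnegative combination of monomials times exponentials.

\begin{lemma}\label{lem:taylor}
There are nonnegative measures $\alpha_A$ on $[r,1]$, depending only on $M$ and of total mass at most $\Gamma$ altogether, such that
\[
|y|-1-f(y)=\sum_{2\le|A|\le5t+1}y_A\int x^{|y|}\,d\alpha_A(x)\qquad\text{for all }y\in\F^d.
\]
\end{lemma}
\begin{proof}
Put $D=5t$. Apply Taylor's formula at $x=r$ to $x^k$ and to its derivative, and evaluate both at $x=1$, where they equal $1$ and $k$. Subtracting the first identity from the second gives
\[
k-1=\sum_{i\le D}\Big(\frac i\rho-1\Big)b_i(k)+(D+1)\binom k{D+1}\int_r^1(1-x)^{D-1}(D-1+x)\,x^{k-D-1}\,dx .
\]
Take $k=|y|$. Since $\binom{|y|}{D+1}=\sum_{|A|=D+1}y_A$, the last term has the required form. It contributes a measure of mass at most $(D+1)r^{-D-1}$ for each $A$ with $|A|=D+1$.

Since $f\in\cV_D$, the first sum minus $f$ equals
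\[
\sum_{|A|\le D}\Big(\frac{|A|}\rho-1-f^\flat(A)\Big)B_A .
\]
By Lemma~\ref{lem:negative}(a) and~\eqref{eq:flat}, we have $f^\flat(\emptyset)=-1$ and $f^\flat(\{a\})=r/\rho$. So the terms with $|A|\le1$ vanish. For $2\le|A|\le D$, Lemma~\ref{lem:negative}(b) and~\eqref{eq:flat} give
\[
|f^\flat(A)|\le\Big(\frac r\rho\Big)^2+e^{-t/100}\Big(\frac{1+r}{1-r}\Big)^{5t}\le1 .
\]
The coefficient of $B_A$ therefore lies between $0$ and $|A|/\rho$. This term corresponds to a point mass at $x=r$ of weight at most $|A|r^{-|A|}$. Each $\alpha_A$ thus has mass at most $r^{-6t}$, and the total is at most $\Gamma$.
\end{proof}

\subsection{The factorization}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With the functions of Lemma~\ref{lem:powers} and the measures of Lemma~\ref{lem:taylor}, define
\[
g_A=\int g_x\,d\alpha_A(x)\ge0,\qquad H=\sum_{2\le|A|\le5t+1}y_A\cdot\widetilde W_{1,t_1}\,g_A .
\]
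The scheme $H$ belongs to $\cL_{5t+1}$ and vanishes for $|y|\le1$. By Lemmas~\ref{lem:noise}(c), \ref{lem:powers} and~\ref{lem:taylor},
\begin{equation}\label{eq:H}
\big\|H-(|y|-1-f)\big\|\le\Gamma\,(2^{-d}+e^{-\mu d})\le2e^{-\mu d/2}.
\end{equation}

We check that $H$ is cheap. For a given $A$, let $J$ be the set of cells of $R_1$ in the arcs of $A$. Then $|J|\le18\lambda_1t$. Alice's message $z'$ agrees with $z$ outside $R_1$. So the value of $y_A$ is determined by $M$, $z'$ and the restriction $z_J$. By~\eqref{eq:message}, every column of the matrix of $H$ is therefore a nonnegative combination of the functions
\[
U\mapsto\Pr[z'\mid U]\cdot\one[z_J(U)=v],\qquad J\subseteq R_1,\quad|J|\le18\lambda_1t,\quad v\in\F^J .
\]
By Lemma~\ref{lem:noise}(b) and~\eqref{eq:kappa}, there are at most $2^{N-20d+1}2^d$ such functions.

Now put
\[
\Delta=\Big(1-\frac{|y|}d\Big)\big(|y|-1-F-H\big).
\]
Then $\Delta\in\cL_{6t}$. By Lemma~\ref{lem:negative}(a), it vanishes for $|y|\le1$. The factor $1-|y|/d$ has norm $1$, so~\eqref{eq:H} and Lemma~\ref{lem:negative}(c) give $\|\Delta\|\le3e^{-\mu d/2}\le1/(2d)$. Thus Lemma~\ref{lem:absorb} applies to $\Delta$.

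Let $k_a$ be the number of cut edges in arc $a$, and let $y=y(U,M)$. By the definition of $\Delta$, we have the exact identity
\begin{equation}\label{eq:final}
S_n(U,M)=\sum_{a=1}^d(k_a-y_a)+\Big(1-\frac{|y|}d\Big)(F+H)+\Big(\Delta+\frac{|y|(|y|-1)}d\Big).
\end{equation}
The quantities $k_a-y_a$ and $1-y_a$ are nonnegative. Each is determined by $U$ and by the at most $2L$ edges of $M$ in arc $a$, for which there are $n^{O(1)}$ possibilities. So the matrices $\sum_a(k_a-y_a)$ and $1-|y|/d=\frac1d\sum_a(1-y_a)$ have nonnegative rank $n^{O(1)}$. The schemes $F$ and $H$ are cheap, and so is the last term of~\eqref{eq:final}.

Hence the columns of $S_n$ that fit our layout form a matrix of nonnegative rank at most $n^{O(1)}2^{N-19d}$. Assign each column to one layout from Lemma~\ref{lem:layout} that it fits, and sum over the layouts. We obtain
\[
\nnegrk(S_n)\le n^{O(1)}\,16^d\,2^{m+d-19d}\le2^{m-d}=2^{(1-1/L)n/2}.
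\]
Finally, $S_n$ is a submatrix of $S_{n+2}$: add one edge to $M$ and leave $U$ unchanged. Rounding $m$ up to a multiple of $L$ proves the theorem for all large even $n$, with $\gamma=1/(3L)$.
\end{proof}

\begin{cor}\label{cor:xc}
After decreasing $\gamma>0$ if necessary, the following holds for all large $n$. The matching polytope and the perfect matching polytope of every graph on $n$ vertices have extension complexity at most $2^{(1/2-\gamma)n}$.
\end{cor}
\begin{proof}
For $\PM(K^n)$, combine Theorem~\ref{thm:main} with~\eqref{eq:xc}. All the polytopes in the statement are faces of the matching polytope of $K^n$ or of $K^{n+1}$. So it suffices to treat the matching polytope of $K^n$ for even $n$.

By~\cite{Edmonds}, it is defined by $O(n^2)$ nonnegativity and degree inequalities, together with $x(E[U])\le(|U|-1)/2$ for odd $U$. Extend each matching $M'$ to a perfect matching $M$. The slack of $M'$ in the inequality for $U$ is
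\[
\frac{|U|-1}2-|M'\cap E[U]|=\frac12S_n(U,M)+\sum_e\one[e\in E[U]]\cdot\one[e\in M\setminus M'].
\]
So the slack matrix has nonnegative rank at most $\nnegrk(S_n)+O(n^2)$, and Yannakakis' theorem applies.
\end{proof}

\section{When low variance forces size $2^{n/2}$}\label{sec:variance}

\begin{theorem}\label{thm:variance}
Let $n$ be even.
\begin{enumerate}
\item[(i)] $c_0(n)=n-O(\log n)$.
\item[(ii)] For every $\varepsilon>0$ there is $\sigma_0>0$ such that $c_{\sigma_0}(n)\ge(1/2-\varepsilon)n$ for all large $n$.
\item[(iii)] For $0<\sigma\le1$, we have $c_\sigma(n)\le n/2+O(\sigma^{-1}\sqrt n\log n)$.
\end{enumerate}
In particular, $c_\sigma(n)=(1/2+o(1))n$ if $\sigma\to0$ and $\sigma\ge n^{-1/3}$.
\end{theorem}

As in~\cite{FFGT}, the lower bounds come from the probability of the output $0$. Consider a protocol for $S_n$ of complexity $c$ and normalized variance at most $\sigma^2$. The probability of stopping at a given node $i$ with output $0$ has the form $a_i(U)b_i(M)$ with $a_i,b_i\ge0$, and there are fewer than $2^{c+1}$ nodes. Nonnegativity of the output and Chebyshev's inequality give
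\begin{equation}\label{eq:zero}
\sum_ia_i(U)b_i(M)=1\ \text{ if }S_n(U,M)=0,
\qquad
\sum_ia_i(U)b_i(M)\le\sigma^2\ \text{ otherwise.}
\end{equation}
We say that a vertex set and a perfect matching are \emph{compatible} if the set is a union of edges of the matching.

\subsection{Variance zero}

The lower bound is the classical triangularity argument for noncrossing matchings.

\begin{proof}[Proof of Theorem~\ref{thm:variance}(i)]
For the upper bound, Alice sends $U$. For the lower bound, \eqref{eq:zero} with $\sigma=0$ shows that the indicator matrix of the zeros of $S_n$ has rank less than $2^{c+1}$. Fix the edge $\{n-1,n\}$ in $M$, and let $U$ contain exactly one of its ends. The resulting submatrix is the compatibility matrix on $[n-2]$.

For a noncrossing perfect matching $Y$ of $[n-2]$, let $O(Y)$ be the set of the smaller ends of its edges. This set determines $Y$. Let $X_Y$ be the symmetric difference of $O(Y)$ and the set of odd numbers in $[n-2]$. Every edge of a noncrossing perfect matching $Y'$ joins an odd number to an even number. So $X_Y$ is compatible with $Y'$ if and only if $O(Y)$ contains exactly one end of each edge of $Y'$. This holds for $Y'=Y$. For $Y'\ne Y$, it implies that $O(Y)$ has a strictly larger sum than $O(Y')$.

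We have found a triangular submatrix with ones on the diagonal. Its order is the Catalan number $\frac1m\binom{2m-2}{m-1}=2^{n-O(\log n)}$.
\end{proof}

\subsection{Small variance}

Fix an integer $q\ge4$. Let $p$ be the following distribution on pairs $(X,Y)$. The matching $Y$ is a uniform perfect matching of $[2q]$, and $X$ is a uniform set compatible with $Y$. For an even set $x\subseteq[2q]$, let
\[
\nu(x)=(|x|-1)!!\,(2q-|x|-1)!!
\]
be the number of matchings compatible with $x$. For any distribution $p'$ on compatible pairs, define
\[
\Phi(p')=H(X\mid Y)+H(Y\mid X)-\E\lg\nu(X),
\]
where the entropies and the expectation refer to $p'$. The function $\Phi$ is continuous, and $\Phi(p')\le q=\Phi(p)$.

\begin{lemma}\label{lem:rectangle}
There is $e_0=e_0(q)>0$ with the following property. Let $R(x,y)$ be a nonnegative rank-one matrix, indexed by the even subsets and the perfect matchings of $[2q]$, such that the entrywise product $pR$ is a probability distribution. If the entries of $R$ on incompatible pairs sum to at most $e_0$, then $\Phi(pR)\le5/2$.
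\end{lemma}
\begin{proof}
The entries of $R$ on compatible pairs are bounded in terms of $q$. By compactness and continuity, it suffices to prove that $\Phi(pR)\le2$ when $R$ vanishes on all incompatible pairs.

In this case the support of $R$ is a rectangle $\mathcal X\times\mathcal Y$ of compatible pairs. Let the union of the matchings in $\mathcal Y$ have $s$ connected components, of sizes $2q_1,\dots,2q_s$, and put $\Lambda=\prod_i(2q_i-1)!!$. Every $x\in\mathcal X$ is a union of components. So $H(X\mid Y)\le s$ and $H(Y\mid X)\le\lg\Lambda$. For $a,b\ge1$ we have $(2a+2b-1)!!\ge2\,(2a-1)!!\,(2b-1)!!$. Merging the components inside $x$, and then those outside $x$, gives $\nu(x)\ge2^{s-2}\Lambda$. Hence $\Phi(pR)\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variance}(ii)]
Take $\ell=\lfloor(m-1)/q\rfloor$ disjoint blocks of $2q$ vertices. Match the other vertices in a fixed way, and let $U$ contain exactly one of them. On the blocks, draw independent pairs $(X_1,Y_1),\dots,(X_\ell,Y_\ell)$ from $p$. The resulting input has slack $0$.

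Let $\Pi$ be the node where the protocol stops. The internal information cost of a protocol is at most the entropy of its transcript~\cite{BBCR}. Thus, with $\mathbf X=(X_j)_j$ and $\mathbf Y=(Y_j)_j$,
\[
I(\Pi;\mathbf X\mid\mathbf Y)+I(\Pi;\mathbf Y\mid\mathbf X)\le H(\Pi)\le c+1 .
\]
Let $\Omega_j=(X_{<j},Y_{>j})$. Independence of the blocks gives
\[
I(\Pi;X_j\mid Y_j,\Omega_j)\le I(\Pi;X_j\mid\mathbf Y,X_{<j}),\qquad
I(\Pi;Y_j\mid X_j,\Omega_j)\le I(\Pi;Y_j\mid\mathbf X,Y_{>j}).
\]
Also $\Omega_j$ is independent of $(X_j,Y_j)$. By the chain rule, there is therefore an index $j$ such that $J=(\Omega_j,\Pi)$ satisfies
\begin{equation}\label{eq:directsum}
I(J;X_j\mid Y_j)+I(J;Y_j\mid X_j)\le(c+1)/\ell .
\end{equation}

Now place an arbitrary even set $x$ and an arbitrary perfect matching $y$ in block $j$, and draw the other blocks as before. For a value $\iota$ of $J$, let $T_\iota(x,y)$ be the probability that $J=\iota$ and the output is $0$. Given $\Omega_j$, the remaining parts $X_{>j}$ and $Y_{<j}$ of the two inputs are independent. So each $T_\iota$ is a nonnegative matrix of rank at most one. By~\eqref{eq:zero}, the sum $\sum_\iota T_\iota(x,y)$ equals $1$ on compatible pairs and is at most $\sigma^2$ on the others.

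Return to the experiment in which $(X_j,Y_j)$ is drawn from $p$. For $\Pr[J=\iota]>0$, put $R_\iota=T_\iota/\Pr[J=\iota]$. The conditional law of $(X_j,Y_j)$ given $J=\iota$ is $pR_\iota$. Since $\E\lg\nu(X)$ is linear in the distribution, the left-hand side of~\eqref{eq:directsum} equals $q-\E\,\Phi(pR_J)$.

Let $C_q$ be the number of pairs $(x,y)$. The sum of $R_J$ over the incompatible pairs has expectation at most $C_q\sigma^2$. By Markov's inequality and Lemma~\ref{lem:rectangle},
\[
\E\,\Phi(pR_J)\le5/2+qC_q\sigma^2/e_0 .
\]
This is at most $3$ if $\sigma$ is small enough in terms of $q$. Then~\eqref{eq:directsum} gives $c+1\ge(q-3)\lfloor(m-1)/q\rfloor$. We finish by choosing $q\ge3/\varepsilon$.
\end{proof}

\subsection{A matching protocol of small variance}

\begin{proof}[Proof of Theorem~\ref{thm:variance}(iii)]
By~\eqref{eq:ham} and a union bound, there is a family of $n^{O(1)}$ partitions of $[n]$ into pairs such that every perfect matching forms a Hamiltonian cycle with one of them. Bob names such a partition for $M$. Alice sends the parity of $U$ on each pair, which takes $n/2$ bits. Put $K=\lceil\sqrt n/\sigma\rceil$ and $k=|\delta(U)\cap M|$.

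First, Bob finds one cut edge. Consider a subpath of the cycle that begins and ends with an edge of $M$. He can learn the parity of the number of its cut edges by asking whether its two end vertices lie in $U$. Since $k$ is odd, binary search finds a cut edge with $O(\log^2n)$ bits.

Next, Bob tries to find all the cut edges. Given the parities on the pairs, the set of cut edges determines $U$ up to complementation. So at most $2(m+1)^K$ sets are consistent with Alice's message and have at most $K$ cut edges. View these candidates as $n$-bit integers. Bob names a prime with $O(K\log n)$ bits modulo which they are distinct, and Alice sends the residue of $U$. Bob then sends the edge found by binary search, together with the edges of $M$ that are cut by the candidate with this residue, if there is one. Let $C$ be the set of those transmitted edges that lie in $\delta(U)$. Alice knows $C$, and $C\ne\emptyset$. If $k\le K$, then $C=\delta(U)\cap M$.

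Finally, Bob sends $K$ independent uniform edges of $M$. If $s$ of them lie in $\delta(U)\setminus C$, then Alice outputs $|C|-1+ms/K$. This output is nonnegative and has mean $k-1$. If $k\le K$, its variance is zero. If $k>K$, its variance is at most $mk/K$, and
\[
\frac{mk}{K(k-1)^2}\le\frac{2m}{K^2}\le\sigma^2 .
\]
The protocol uses $n/2+O(K\log n)$ bits in total.
\end{proof}

Applying Theorem~\ref{thm:variance}(ii) with $\varepsilon=\gamma/2$ and comparing with Theorem~\ref{thm:main}, we obtain the following.

\begin{cor}\label{cor:gap}
There is an absolute constant $\sigma_0>0$ such that $c_{\sigma_0}(n)-c_\infty(n)=\Omega(n)$.
\end{cor}

\section{Concluding remarks}

The exponent of the extension complexity of the perfect matching polytope is positive by~\cite{Rothvoss}, and it is strictly less than $1/2$ by Theorem~\ref{thm:main}. We have made no attempt to optimize $\gamma$. With our choices, $\lg\lg(1/\gamma)$ is of the order of $10^{18}$. The two exponentials arise because the noise level $\kappa$ must be small in terms of $\lambda_1$, while $\lambda_2$ is exponential in $1/\kappa$. We leave open whether the exponent can be lowered by a substantial amount.

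Theorem~\ref{thm:variance} settles the leading constant as the variance tends to zero. For a fixed positive variance it remains unknown. In particular, we do not know whether protocols of bounded normalized variance can already use fewer than $(1/2-\Omega(1))n$ bits.

\end{document}
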